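# On the Universality of the Halfspace Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-halfspace closure of a polyhedron is the intersection of the integer hulls of all its relaxations with $k$ rational inequalities. For $k=1$ it is the Chvátal-Gomory closure. We prove that for every fixed $k\ge 10$ this operation is universal: every bounded set defined by a recursively enumerable family of rational cuts is an affine section of the $k$-halfspace closure of a rational polytope, and also of a rational covering polyhedron. For the same $k$, deciding whether the closure of a rational polytope is polyhedral is $\Pi^0_2$-hard in a fixed dimension, so neither answer can always be certified. There is also a single covering polyhedron whose closure has an undecidable membership problem.

**Keywords:** Closure · Polyhedral · Aggregation · Cutting-planes · Undecidability.

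## 1 Introduction

A rule for generating cutting-planes normally offers infinitely many of them. The first structural question about such a rule is whether the region they leave is still a polyhedron. We work in the general setting of Zhu [18].

**Definition 1.** The *closure* of a family of cuts $A\subseteq\mathbb R^{d+1}$ is
$$\mathcal F(A):=\{x\in\mathbb R^d\mid ax\le b\ \text{ for all }(a,b)\in A\}.$$
A set is *enumerable* if it consists of rational vectors and some program, which may run forever, lists exactly its members.

Any rule whose cuts are rational and have finite, checkable derivations gives an enumerable family. We use upper indices for vectors and lower indices for numbers, and we write $[n]:=\{1,\dots,n\}$ and $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$.

Many closures are known to be polyhedral. For the Chvátal-Gomory (CG) closure this holds for rational polyhedra [16], for compact convex sets [6, 9], and for their sums with rational polyhedral cones [19]. For rational polyhedra it also holds for the split closure [5] and several of its generalizations [1, 7]. Zhu [18] asked for a necessary and sufficient condition that applies to all closures. He showed that a full-dimensional $\mathcal F(A)$, with $(0,\dots,0,1)\in A$, is polyhedral exactly when $\operatorname{cl}\operatorname{cone}A$ has finitely many extreme rays. He then used this to prove that the aggregation closure [3] of a covering polyhedron is polyhedral.

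Can such a condition be checked? If $A$ is given by an arbitrary program, it clearly cannot. The closures of integer programming, however, arise from a finite linear system by one fixed geometric rule, so one may hope that they are much tamer than a general $\mathcal F(A)$. We show that this fails for one of the simplest rules, introduced by Basu and Jiang [2].

**Definition 2.** For a rational polyhedron $P\subseteq\mathbb R^n$ and $k\in[n]$, the *$k$-halfspace closure* and the *$k$-dimensional projection closure* are
$$\mathcal H_k(P):=\bigcap_Q Q_I,\qquad \mathcal P_k(P):=\bigcap_V\,(P+V)_I .$$
Here $Q\supseteq P$ ranges over the polyhedra given by at most $k$ rational inequalities, and $V$ ranges over the rational linear subspaces of codimension $k$.

The lineality space of each such $Q$ contains some such $V$. Hence
$$P_I\subseteq\mathcal P_k(P)\subseteq\mathcal H_k(P)\subseteq P. \tag{1}$$
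For $k=1$ both sets equal the CG closure. Basu and Jiang proved that they are rational polyhedra for $k=2$, and conjectured the same for every $k$ [2, Conjectures 1 and 3].

A *section* of a set $C\subseteq\mathbb R^n$ is its preimage under an injective rational affine map $\mathbb R^d\to\mathbb R^n$. Our main result determines all sections of these closures.

**Theorem 1.** *Fix $k\ge10$. For a set $K\subseteq\mathbb R^d$ the following are equivalent:*

1. *$K$ is bounded and $K=\mathcal F(A)$ for an enumerable family $A$;*
2. *$K$ is a section of $\mathcal H_k(P)$ for some rational polytope $P$;*
3. *$K$ is a section of $\mathcal P_k(P)$ for some rational polytope $P$.*

*The dimension of $P$ can be chosen to depend only on $k$ and $d$.*

In particular, both conjectures fail for $k\ge10$. Nor can they be repaired by replacing "polyhedral" with "semialgebraic" or "computable", since even an interval with an uncomputable endpoint occurs as a section.

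Our second result answers the question above.

**Theorem 2.** *For every $k\ge10$ there is an $n$ such that, for rational polytopes $P\subseteq\mathbb R^n$:*

1. *deciding whether $\mathcal H_k(P)$ is a polyhedron is $\Pi^0_2$-hard;*
2. *deciding whether $\mathcal H_k(P)=P_I$ is $\Pi^0_2$-complete.*

*The same holds for $\mathcal P_k$.*

Here $\Pi^0_2$ is the class of properties of the form "for every $r$ there is an $s$ such that a decidable relation holds". A $\Pi^0_2$-hard set is not enumerable, and neither is its complement. Thus polyhedrality of $\mathcal H_k(P)$ is not equivalent to the existence of any finite certificate that an algorithm can check. The same is true of non-polyhedrality.

Next we turn to aggregation. A *covering polyhedron* has the form $\{x\in\mathbb R^n_+\mid Mx\ge b\}$ with $M,b\ge0$, and a *packing polyhedron* is defined likewise with $Mx\le b$. Their $k$-aggregation closure is formed from relaxations that keep $x\ge0$ together with $k$ nonnegative combinations of the other rows. It is always a polyhedron [8, 13, 18]. By Farkas' lemma, $\mathcal H_k$ is the same construction with one change: the sign constraints are aggregated like any other row instead of being kept. This change has drastic consequences.

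**Theorem 3.** *Fix $k\ge10$. Every bounded closure of an enumerable family is a section of $\mathcal H_k(P)$ for some rational covering polyhedron $P$, and also for some rational packing polytope $P$.*

Membership in the CG closure is coNP-complete [10], and it is trivial once $P$ is fixed. In contrast:

**Theorem 4.** *For every $k\ge10$ there is one rational covering polyhedron $P$ for which no algorithm decides whether a given rational point lies in $\mathcal H_k(P)$. There is also a rational packing polytope with this property.*

Several ingredients of the proofs are borrowed. Hilbert's tenth problem was brought into integer programming by Jeroslow [11], who used quadratic constraints; all our constraints are linear. Packing several unknowns into the digits of one number is a standard Diophantine device [12]. Representing linear maps by five subspaces comes from linear algebra, see [4]. The lattice-free simplex $\{u\ge0,\ \sum_{i\in[j]} u_i\le j\}$ is a familiar source of lower bounds for cutting-planes [5, 7].

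This paper is organized as follows. Sect. 2 encodes an enumerable set by incidence conditions on a plane. Sect. 3 turns these conditions into a polytope and proves Theorem 1. Theorems 2–4 are proved in Sect. 4.

## 2 Encoding an Enumerable Set by a Plane

### 2.1 Linear Systems with Two Parameters

We need the Davis–Putnam–Robinson–Matiyasevich theorem.

**Lemma 1 ([12]).** *For every enumerable $S\subseteq\mathbb Z^l$ there is an integer polynomial $F$ such that $s\in S$ iff $F(s,s')=0$ for some integer vector $s'$.*

The next lemma shows that all multiplications can be done by just two parameters. We number the coordinates of $\mathbb R^{m+1}$ from $0$ to $m$. For $\xi\in\mathbb Q^d$ with $d<m$, put $\hat\xi:=(0,\xi,0,\dots,0,1)\in\mathbb R^{m+1}$.

**Lemma 2.** *For every $d$ there is an $m>d$ with the following property. From a program enumerating $X\subseteq\mathbb Q^d$ one can compute integer matrices $E_1,E_2,E_3$ such that the solutions $(\alpha,\beta,x)\in\mathbb Z\times\mathbb Z\times\mathbb Z^{m+1}$ of*
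$$x_0=1,\qquad (E_1+\beta E_2+\alpha E_3)\,x=0 \tag{2}$$
*satisfy:*

1. *If $|x_i|<|x_m|$ for all $i<m$, then $(x_1,\dots,x_d)/x_m\in X$.*
2. *For every $\xi\in X$ there is a sequence of solutions with $\alpha,\beta,x_m>0$, along which $\beta/\alpha\to0$ and $x/x_m\to\hat\xi$.*

*Proof.* Apply Lemma 1 to the set of all $(\nu,q,r)\in\mathbb Z\times\mathbb Z\times\mathbb Z^d$ such that $q\ge1$ and program number $\nu$ lists $r/q$. Naming every intermediate result in the evaluation of $F$ turns $F=0$ into a system of degree at most two. Add an equation that fixes $\nu$ to the number of the given program. Add new unknowns $v_1,\dots,v_{d+1}$ and the equations $qv_i=r_iv_{d+1}$ for $i\in[d]$. Call the old unknowns $v_{d+2},\dots,v_s$, and homogenize with $v_0$.

We obtain a system $\mathcal S$ of homogeneous quadratic equations, where $s$ depends only on $d$. It has two properties.

- Every integer solution with $v_0=1$ and $v_{d+1}\ne0$ has $(v_1,\dots,v_d)/v_{d+1}\in X$.
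- For every $\xi\in X$ there are arbitrarily large $\beta$ for which $(1,\beta\xi,\beta)$ extends to an integer solution, with $v_{d+2},\dots,v_s$ independent of $\beta$.

Let $D:=7(s+1)$. Take new integer unknowns $v_{il}=v_{li}$ for $0\le i,l\le s$, and from now on write $v_i$ for $v_{0i}$. Impose $v_0=1$ and $v_{d+1}=\beta v_0$. Impose the equations of $\mathcal S$ with each monomial $v_iv_l$ replaced by $v_{il}$. Finally, impose
$$\alpha v_l=\sum_{i=0}^s v_{il}\,\beta^{D-7i}\qquad(0\le l\le s). \tag{3}$$
Let $x$ list the following numbers:
$$v_{il}\beta^h\ \ (0\le h\le D),\qquad v_i\beta^{D+1},\ v_i\beta^{D+2}\ \ (0\le i\le d),\qquad v_0\beta^{D+3}.$$
Order them so that $x_0=v_0$, $x_i=v_i\beta^{D+2}$ for $i\in[d]$, and $x_m=v_0\beta^{D+3}$. Each entry with a positive power of $\beta$ is defined by an equation stating that it is $\beta$ times another entry. The whole system then has the form (2).

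For part 1, the hypothesis gives $|\beta|\ge2$ and $|v_{il}|<|\beta|^3$. Subtracting $v_l$ times the case $l=0$ of (3) from (3) gives
$$\sum_{i=0}^s (v_{il}-v_iv_l)\,\beta^{D-7i}=0 .$$
Every coefficient has absolute value less than $|\beta|^3+|\beta|^6\le|\beta|^7$. The nonzero coefficient of lowest order, if there were one, would be divisible by $\beta^7$. So all coefficients vanish, $v$ solves $\mathcal S$, and $(x_1,\dots,x_d)/x_m=(v_1,\dots,v_d)/\beta\in X$.

For part 2, take the solutions of $\mathcal S$ described above. Put $v_{il}:=v_iv_l=O(\beta^2)$ and $\alpha:=\sum_i v_i\beta^{D-7i}=(1+o(1))\beta^D$. Then $x_m=\beta^{D+3}$ and $x_i=\xi_ix_m$ for $i\in[d]$, while all other entries are $O(\beta^{D+2})$. $\square$

### 2.2 Five Subspaces

Let $N:=4(m+1)$, and split each $\pi\in\mathbb R^N$ into four blocks $\pi_{(1)},\dots,\pi_{(4)}\in\mathbb R^{m+1}$. Define the rational subspaces
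$$
\begin{aligned}
W_1&:=\{\pi\mid \pi_{(4)}=0,\ E_1\pi_{(1)}+E_2\pi_{(2)}+E_3\pi_{(3)}=0\},\\
W_2&:=\{\pi\mid \pi_{(1)}=\pi_{(2)}=\pi_{(3)}=0\},\\
W_3&:=\{\pi\mid \pi_{(4)}=\pi_{(3)}\},\\
W_4&:=\{\pi\mid \pi_{(4)}=2\pi_{(3)}+\pi_{(2)}\},\\
W_5&:=\{\pi\mid \pi_{(4)}=3\pi_{(3)}+\pi_{(1)}\}.
\end{aligned}
$$
Let $r^2$ be the unit vector of coordinate $0$ in block 4. For $i\in[5]\setminus\{2\}$, let $r^i$ be the unit vector of coordinate $0$ in block 1. Put
$$\Lambda_i:=\{\pi\in\mathbb Z^N\cap W_i\mid \pi r^i=1\}.$$
A solution of (2) yields vectors $\pi^i\in\Lambda_i$, namely
$$\pi^1=(x,\beta x,\alpha x,0),\qquad \pi^2=(0,0,0,x),\qquad \pi^i=\pi^1+\kappa_i\pi^2\ \ (i=3,4,5), \tag{4}$$
where $(\kappa_3,\kappa_4,\kappa_5):=(\alpha,\,2\alpha+\beta,\,3\alpha+1)$. These five vectors lie in one plane. The converse also holds.

**Lemma 3.** *If a two-dimensional linear subspace $\Theta\subseteq\mathbb R^N$ meets each of $\Lambda_1,\dots,\Lambda_5$, then it is spanned by the vectors $\pi^1,\pi^2$ in (4) for some solution of (2).*

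*Proof.* Pick $\pi^i\in\Theta\cap\Lambda_i$. Then $\pi^1=(x^1,x^2,x^3,0)$ and $\pi^2=(0,0,0,x)$ with $x^1_0=x_0=1$, so these two vectors span $\Theta$. For $i=3,4,5$, coordinate $0$ of blocks 1 and 4 shows that $\pi^i=\pi^1+\kappa_i\pi^2$ with $\kappa_i\in\mathbb Z$.

Put $\alpha:=\kappa_3$ and $\beta:=\kappa_4-2\alpha$. The equations of $W_3,W_4,W_5$ give, in turn, $x^3=\alpha x$, $x^2=\beta x$ and $x^1=(\kappa_5-3\alpha)x$. Since $x^1_0=x_0$, we get $x^1=x$. The equation of $W_1$ is now (2). $\square$

## 3 Halfspace Closure of the Polytope

Throughout this section $k\ge10$, and $X\subseteq\mathbb Q^d$ is an enumerable set with $\|\xi\|_1\le1$ for all $\xi\in X$. We keep the notation of Sect. 2.

Put $j:=k-2$ and $n:=j+N$. A point of $\mathbb R^n$ is written $(u,y)$, with coordinates $u_1,\dots,u_j$ and $y\in\mathbb R^N$. We attach to it the extra coordinate
$$u_0:=j-u_1-\dots-u_j .$$
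Thus no point has all of $u_0,\dots,u_j\ge1$. For $0\le i\le j$, let $t^i$ be the vector $u$ with $u_i=0$ and the other $j$ coordinates equal to $1$.

Let $e$ and $f$ be the unit vectors of coordinate $m$ in blocks 3 and 4, and let $y_e,y_f$ be the corresponding coordinates of $y$. Let $\bar y\in\mathbb R^d$ consist of coordinates $1,\dots,d$ of block 3. For $w\in\mathbb R^d$, let $\tilde w\in\mathbb R^N$ have $w$ in these positions and zeros elsewhere.

We use the following bounded sets in $\mathbb R^N$.

- $K_1$ is the cube $[-1,1]$ in the coordinates of block 4 other than $y_f$, with all remaining coordinates zero.
- $K_2$ is the corresponding cube in the coordinates of blocks 1–3 other than $y_e$.
- $Y_0:=[0,1]^N$.
- For $i\in[5]$, $Y_i:=[\tfrac13,\tfrac23]\,r^i+Z_i$, where $Z_i$ is the parallelepiped spanned by a basis of $W_i^\perp$ consisting of integer vectors.

Let $R\ge1$ bound the $\infty$-norm on all these sets. Put
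$$p^0:=e+f,\quad p^1:=f,\quad p^2:=e,\quad p^3:=9e+3f,\quad p^4:=6e+5f,\quad p^5:=e+7f .$$
For an integer $L>8R$, to be fixed in Lemma 4, define
$$
\begin{aligned}
G_0&:=\{(u,0)\mid u\text{ integer},\ u\ge0,\ u_0=0,\ u_3,u_4,u_5\ge1\},\\
G_1&:=\{t^0\}\times(Lf+K_1),\qquad G_2:=\{t^2\}\times(10Le+K_2),\\
B_0&:=\{u\mid u_0,\dots,u_j\ge\tfrac12\}\times(Lp^0+Y_0),\\
B_i&:=\{t^i\}\times(Lp^i+Y_i)\qquad(i\in[5]).
\end{aligned}
$$
Finally, let
$$\Phi:=\operatorname{conv}(G_0\cup G_1\cup G_2),\qquad B:=B_0\cup\dots\cup B_5,\qquad P:=\operatorname{conv}(\Phi\cup B).$$
Then $P$ is a rational polytope and $\Phi$ is an integral polytope. The *height* $z:=10Lu_0-y_e$ satisfies
$$z=0\ \text{ on }\Phi,\qquad z\ge L-R\ge L/2\ \text{ on }B. \tag{5}$$

Let $g$ be the average of the vertices of $\operatorname{conv}(G_0\cup G_1)$. For $w\in\mathbb R^d$ and $h\in\mathbb R$ put
$$\iota(w,h):=\tfrac12\,g+\tfrac12\big(t^2,\ (10L-h)e+\tilde w\big).$$
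This point has $u_0=\frac12$, $\bar y=\frac w2$ and $z=\frac h2$. We call it a *test point* if $\|w\|_\infty\le\frac12$ and $0\le h\le\frac12$.

**Lemma 4.** *One can compute an integer $L>8R$ such that, for every $b\in B$, all test points lie in $\operatorname{conv}(\Phi\cup\{b\})$.*

*Proof.* Replace the coordinates $y_e$ and $y_f$ by $z/L$ and $y_f/L$. In the new coordinates, $\Phi$ and the points $\iota(w,0)$ do not depend on $L$, and $B$ stays in a bounded set that does not depend on $L$.

The affine hull of $G_0\cup G_1$ consists of all points with $u_0=0$ and $y$ supported on block 4. Adding $G_2$, we see that $\Phi$ is full-dimensional in the hyperplane $z=0$. For $\|w\|_\infty\le\frac12$, the point $\iota(w,0)$ is the midpoint of relative interior points of $\operatorname{conv}(G_0\cup G_1)$ and of $G_2$. By [14, Theorem 6.9], these points form a compact subset of the relative interior of $\Phi$.

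For a test point $q=\iota(w,h)$ and $b\in B$, let $\theta:=z(q)/z(b)$. By (5), $0\le\theta\le1/(2L)$. The point $(q-\theta b)/(1-\theta)$ has height $0$ and lies within $O(1/L)$ of $\iota(w,0)$. So it belongs to $\Phi$ once $L$ is large. All constants involved can be computed from the data. $\square$

We fix this $L$ from now on.

### 3.1 Outline of the Proof

The polytope $P$ consists of a floor $\Phi$ and six obstacles above it. By Lemma 4, a projection can cut off a test point only if the images of all the obstacles are free of lattice points. The obstacle $B_0$ uses up $k-2$ of the $k$ available dimensions. The other five force the remaining plane to meet $\Lambda_1,\dots,\Lambda_5$, and hence to encode a solution of (2).

The first step shows that these solutions give cuts from only $k$ inequalities.

**Proposition 1.** *For every $\xi\in X$, the inequality*
$$z\le\|\xi\|_1u_0+\xi\bar y \tag{6}$$
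*is valid for $\mathcal H_k(P)$. More precisely, it is a limit of inequalities, each valid for $Q_I$ for some $Q\supseteq P$ that is given by $k$ rational inequalities and has a full-dimensional recession cone.*

At the point $\iota(w,h)$, inequality (6) reads
$$h\le\|\xi\|_1+\xi w. \tag{7}$$
The second step shows that no other cut matters at the test points.

**Proposition 2.** *If a test point $\iota(w,h)$ satisfies (7) for every $\xi\in X$, then it lies in $\mathcal P_k(P)$.*

*Proof (Proof of Theorem 1).* The integer hull of a rational polyhedron is a rational polyhedron and can be computed [17]. Listing all $Q$, or all $V$, therefore shows that $\mathcal H_k(P)$ and $\mathcal P_k(P)$ are closures of enumerable families. They are bounded when $P$ is. Both properties pass to sections, so each of 2 and 3 implies 1.

Now assume 1. After a rational scaling, $K\subseteq[-\frac12,\frac12]^d$, and we add the inequalities of this box to $A$. For $(a,b)\in A$ let $\theta:=1/\big(2(1+|b|+\|a\|_1)\big)$ and
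$$\xi:=\big(-\theta a,\ \tfrac12+\theta b-\theta\|a\|_1\big)\in\mathbb Q^{d+1}. \tag{8}$$
The last coordinate is nonnegative, so $\|\xi\|_1=\frac12+\theta b\le1$. Let $X$ be the set of these vectors, and construct $P$ with $d+1$ in place of $d$.

At the point $\iota((w,0),\frac12)$, inequality (7) becomes $aw\le b$. If $w\notin K$, this point is outside $\mathcal H_k(P)$ by Proposition 1. If $w\in K$, it is a test point and lies in $\mathcal P_k(P)$ by Proposition 2. By (1), $K$ is a section of both closures. The dimension $n=k-2+4(m+1)$ depends only on $k$ and $d$. $\square$

### 3.2 The First Step

*Proof (Proof of Proposition 1).* Fix $\xi\in X$, and take the sequence of solutions from Lemma 2, with the vectors $\pi^i$ of (4). Put $T:=\alpha x_m$. Along the sequence, $T\to\infty$ and
$$\frac{\pi^1}{T}\to(0,0,\hat\xi,0),\qquad \frac{\pi^2}{x_m}\to(0,0,0,\hat\xi),\qquad \frac{\pi^i}{T}\to\big(0,0,\hat\xi,(i-2)\hat\xi\big)\quad(i=3,4,5). \tag{9}$$
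Each limit has $1$-norm at most $8$. Define the integers
$$\gamma_0:=\min\{\pi^1y\mid y\in10Le+K_2\},\qquad \gamma_i:=L\pi^ip^i+1\quad(i=3,4,5).$$
By (9), $\gamma_0/T\to10L-\|\xi\|_1$ and $(\gamma_3,\gamma_4,\gamma_5)/T\to(12L,16L,22L)$. In particular, all four are eventually positive.

Consider the following affine functions, which take integer values on $\mathbb Z^n$:
$$\sigma:=\gamma_0u_0-\pi^1y,\qquad \omega_1:=\pi^1y,\qquad \omega_2:=\pi^2y,\qquad \omega_i:=\gamma_iu_{i+3}-\pi^iy\quad(i=3,4,5).$$
We have $\sigma=0$ on $G_0\cup G_1$ and $\sigma\le0$ on $G_2$. Also $\sigma/T\to z-\|\xi\|_1u_0-\xi\bar y$. So it suffices to derive the cut $\sigma\le0$ for all late members of the sequence.

*Claim.* For all late members of the sequence and each $i\in[5]$:

1. on $G_0\cup G_1\cup G_2$ we have $\omega_i\ge0$, with equality at every point where $u_i=0$;
2. on $B$ we have $\omega_i>0$, and on $B_i$ we have $\omega_i\le\frac23$.

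*Proof (Proof of Claim).* On $G_0$ we have $\omega_1=\omega_2=0$. For $i\ge3$ we have $\omega_i=\gamma_iu_{i+3}\ge0$ and $u_i\ge1$ there.

On each other piece, $y=L(ae+bf)+o$ with $(a,b)$ fixed and $\|o\|_\infty\le R$. Divide $\omega_2$ by $x_m$, and the other $\omega_i$ by $T$. By (9), these functions converge uniformly on the piece. Their limits are within $8R$ of $L$ times
$$a,\qquad b,\qquad 12u_6-a-b,\qquad 16u_7-a-2b,\qquad 22u_8-a-3b .$$
These five quantities take the following values.

| piece | $(a,b)$ | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ | $\omega_5$ |
|---|---|---|---|---|---|---|
| $G_1$ | $(0,1)$ | 0 | 1 | 11 | 14 | 19 |
| $G_2$ | $(10,0)$ | 10 | 0 | 2 | 6 | 12 |
| $B_0$ | $(1,1)$ | 1 | 1 | $\ge4$ | $\ge5$ | $\ge7$ |
| $B_1$ | $(0,1)$ | 0 | 1 | 11 | 14 | 19 |
| $B_2$ | $(1,0)$ | 1 | 0 | 11 | 15 | 21 |
| $B_3$ | $(9,3)$ | 9 | 3 | 0 | 1 | 4 |
| $B_4$ | $(6,5)$ | 6 | 5 | 1 | 0 | 1 |
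| $B_5$ | $(1,7)$ | 1 | 7 | 4 | 1 | 0 |

Since $L>8R$, a positive entry means that the function is eventually positive on that piece.

The zero entries can be evaluated exactly. By (4), $\omega_1=0$ on $G_1$ and $\omega_2=0$ on $G_2$. Since $\pi^i\in\Lambda_i$, we have $\pi^iY_i=[\frac13,\frac23]$. Together with $\pi^1p^1=\pi^2p^2=0$ and the definition of $\gamma_i$, this gives $\omega_i\in[\frac13,\frac23]$ on $B_i$.

Finally, none of $u_1,\dots,u_5$ vanishes on $G_1$, and only $u_2$ does on $G_2$. $\diamond$

Let $Q$ be given by the $10+(j-8)=k$ inequalities
$$
\begin{aligned}
\sigma&\le M\omega_i &&(i\in[5]), &&\text{(10a)}\\
\sigma&\le M(1-\omega_i)+M'u_i &&(i\in[5]), &&\text{(10b)}\\
\sigma&\le M'u_l &&(9\le l\le j), &&\text{(10c)}
\end{aligned}
$$
where $M$ and $M'$ are positive integers. We choose them so that $P\subseteq Q$.

By the claim and the compactness of $B$, we can choose $M$ so that (10a) and $\sigma\le M/3$ hold on $B$. Then (10a) holds on all of $P$.

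At a point of $G_0\cup G_1\cup G_2\cup B$ with $u_i=0$, inequality (10b) holds by the claim. At every other point of this set $u_i\ge\frac12$, so (10b) holds if $M'$ is large. For large $M'$, (10c) holds as well, because $\sigma\le0\le u_l$ on $\Phi$ and $u_l\ge\frac12$ on $B$. Hence $P\subseteq Q$.

Suppose that an integer point of $Q$ has $\sigma>0$. By (10a), all $\omega_i\ge1$. By (10b) and (10c), $u_i\ge1$ for $i\in[5]$ and for $i\ge9$. The identities
$$\gamma_0u_0=\sigma+\omega_1,\qquad \gamma_iu_{i+3}=\omega_i+\omega_1+\kappa_i\omega_2\quad(i=3,4,5)$$
have positive right-hand sides, so $u_0,u_6,u_7,u_8\ge1$ too. This contradicts $u_0+\dots+u_j=j$. Therefore $\sigma\le0$ is valid for $Q_I$.

Lastly, consider the direction $(t^0-t^1,0)$. It lowers $u_0$ and $\sigma$, raises $u_1$, and changes no other $u_i$ and no $\omega_i$. All $k$ inequalities strictly gain slack along it, so the recession cone of $Q$ is full-dimensional. $\square$

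### 3.3 The Second Step

*Proof (Proof of Proposition 2).* Suppose that a test point $\iota(w,h)$ lies outside $(P+V)_I$ for some rational subspace $V$ of codimension $k$. We will find a $\xi\in X$ that violates (7).

The polyhedron $(P+V)_I$ contains $\Phi$. It is invariant under translation by $V$, because $V$ is spanned by integer vectors. Hence it contains $P\cap(\mathbb Z^n+V)$, and Lemma 4 gives
$$(\mathbb Z^n+V)\cap B=\emptyset. \tag{11}$$

*Claim.* $V=\{0\}\times V'$ for a subspace $V'\subseteq\mathbb R^N$ of codimension $2$.

*Proof (Proof of Claim).* Suppose $(\delta,y)\in V$ with $\delta\ne0$, and put $\delta_0:=-\delta_1-\dots-\delta_j$. After scaling, possibly by a negative number, $\max_{0\le l\le j}|\delta_l|=\delta_i=1$ for some $i$. Then all $j+1$ coordinates of $t^i+\delta/2$ are at least $\frac12$. Some integer translate of $y/2$ lies in the unit cube $Lp^0+Y_0$. So $\mathbb Z^n+V$ meets $B_0$, contrary to (11). The codimension of $V'$ is $k-j=2$. $\diamond$

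*Claim.* The plane $\Theta:=V'^\perp$ meets $\Lambda_i$ for each $i\in[5]$.

*Proof (Proof of Claim).* We have $W_i^\perp\subseteq Z_i+\mathbb Z^N$, and both $t^i$ and $Lp^i$ are integer. So (11), applied to $B_i$, shows that $\mathbb Z^N+V'+W_i^\perp$ misses the segment $[\frac13,\frac23]\,r^i$.

For any rational subspace $S$, a basis of the lattice $\mathbb Z^N\cap S^\perp$ extends to a basis of $\mathbb Z^N$. Hence
$$\mathbb Z^N+S=\{y\mid \pi y\in\mathbb Z\text{ for all }\pi\in\mathbb Z^N\cap S^\perp\}.$$
Take $S=V'+W_i^\perp$, so that $S^\perp=\Theta\cap W_i$. The numbers $\pi r^i$ with $\pi\in\mathbb Z^N\cap\Theta\cap W_i$ form a group $\rho\mathbb Z$, with $\rho\ge0$. We conclude that $\rho s\notin\mathbb Z$ for every $s\in[\frac13,\frac23]$. This excludes $\rho=0$, and $s=\lfloor\rho/2\rfloor/\rho$ excludes $\rho\ge2$. So $\rho=1$. $\diamond$

By Lemma 3, $\Theta$ is spanned by $\pi^1=(x,\beta x,\alpha x,0)$ and $\pi^2=(0,0,0,x)$ for some solution of (2).

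Take an affine function $\varphi$ that is nonnegative on $(P+V)_I$ and negative at $\iota(w,h)$. It is constant along $V$, so its vector of $y$-coefficients is $\lambda\pi^1+\mu\pi^2$ for some reals $\lambda,\mu$. Put $c:=\lambda\pi^1$. Let $c_e=\lambda\alpha x_m$ be its $e$-coordinate, and let $c':=c-c_ee$.

Since $\varphi\ge0$ on $G_2$, we have $\varphi(t^2,10Le)\ge\|c'\|_1$. Since $\varphi(g)\ge0$, we have $\varphi\big(t^2,(10L-h)e+\tilde w\big)<0$. Together these give
$$\|c'\|_1+c'\tilde w<c_eh. \tag{12}$$
The left side is at least $\frac12\|c'\|_1$, and $0\le h\le\frac12$. Hence $c_e>0$ and $\|c'\|_1<c_e$.

Block 3 of $c$ is $\lambda\alpha x$, so $|x_i|<|x_m|$ for all $i<m$. By Lemma 2, $\xi:=(x_1,\dots,x_d)/x_m\in X$. Dividing (12) by $c_e$ gives $\|\xi\|_1+\xi w<h$, as required. $\square$

## 4 Polyhedrality, Covering and Membership

Theorem 1 controls only a section of the closure. To reduce a problem to polyhedrality, we must control the whole closure in one of the two cases. The floor $\Phi$ makes this possible.

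*Proof (Proof of Theorem 2).* Deciding whether a given program lists infinitely many numbers is $\Pi^0_2$-complete [15]. Given a program, let $\nu\le\infty$ be the number of distinct numbers it lists. Let $X_0\subseteq\mathbb Q^3$ consist of the vectors (8) for all rational inequalities valid for the disc $\{w\in\mathbb R^2\mid\|w\|_2\le\frac12\}$. The set
$$X:=\{2^{-i}\xi\mid \xi\in X_0,\ i\in\mathbb Z,\ 0\le i\le\nu\}$$
can be enumerated from the program. So we can compute its polytope $P$, in a dimension that depends only on $k$. Let $C$ be $\mathcal H_k(P)$ or $\mathcal P_k(P)$.

If $\nu=\infty$, then $0$ is a limit of points of $X$. By Proposition 1, $z\le0$ is valid for $C$. By (1) and (5),
$$P_I\subseteq C\subseteq P\cap\{z\le0\}=\Phi\subseteq P_I .$$
So $C=P_I$ is a polytope.

If $\nu<\infty$, consider the test points $\iota((w,0),2^{-\nu-1})$ with $w\in[-\frac12,\frac12]^2$. The inequalities (7) with $i=\nu$ say that $w$ lies in the disc, and they imply those with $i<\nu$. By Propositions 1 and 2, such a test point lies in $C$ exactly when $w$ lies in the disc. So $C$ is not a polyhedron, and in particular $C\ne P_I$. This proves both hardness statements.

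It remains to show that equality with $P_I$ is a $\Pi^0_2$ property. Enumerate the cuts defining $C$, and let $C_s$ be the polytope obtained by adding the first $s$ of them to $P$. Compute a finite description of $P_I$. By compactness, $C=P_I$ iff for each inequality $ax\le b$ of this description and each rational $\epsilon>0$, there is an $s$ such that $ax<b+\epsilon$ on $C_s$. The last condition is decidable. $\square$

For Theorem 3 we realize $P$ as a face of a covering or packing polyhedron and lift the relaxations $Q$, in the spirit of the lifting of CG cuts from a face in [16].

*Proof (Proof of Theorem 3).* Let $P$ be the polytope from the proof of Theorem 1, and write $x$ for a point of $\mathbb R^n$. Integer translations commute with $\mathcal H_k$, so we may assume $P\subseteq\mathbb R^n_+$. Choose an integer $\Gamma\ge\max_{x\in P}\sum_i x_i$, and put $\tau(x):=(x,\Gamma-\sum_ix_i)$. Then
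$$P^+:=\tau(P)+\mathbb R^{n+1}_+,\qquad P^-:=\big(\tau(P)-\mathbb R^{n+1}_+\big)\cap\mathbb R^{n+1}_+$$
are a rational covering polyhedron and a rational packing polytope, respectively. Fix a sign and let $C:=\tau^{-1}(\mathcal H_k(P^\pm))$. It suffices to show that $C\supseteq\mathcal H_k(P)$ and that $C$ satisfies (6) for every $\xi\in X$. The proof of Theorem 1 then applies to $C$ unchanged.

If $Q'\supseteq P^\pm$ is given by at most $k$ rational inequalities, then so is $\tau^{-1}(Q')\supseteq P$. Moreover, $\tau$ maps the integer points of $\tau^{-1}(Q')$ to integer points of $Q'$. Hence $C\supseteq\mathcal H_k(P)$.

Now let $Q$ be one of the relaxations from Proposition 1, with its cut $\sigma\le0$. Its recession cone is full-dimensional. So there is an integer vector $r$ such that this cone contains $r$, and also $r+e^i$ and $r-e^i$ for all unit vectors $e^i$ of $\mathbb R^n$. Define
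$$\psi(x,x_{n+1}):=x\pm\Big(\sum_{i=1}^{n+1}x_i-\Gamma\Big)r .$$
This map sends integer points to integer points, and $\psi\circ\tau$ is the identity. Its linear part sends the generators of $\pm\mathbb R^{n+1}_+$ to $r\pm e^i$ and $r$. Therefore $\psi(P^\pm)\subseteq Q$.

So $\psi^{-1}(Q)$ is a relaxation of $P^\pm$ with $k$ rational inequalities, and $\sigma\circ\psi\le0$ holds at its integer points. Thus $\sigma\le0$ is valid for $C$. Passing to the limit gives (6). $\square$

*Proof (Proof of Theorem 4).* Let $A$ consist of the inequalities of $[0,1]^2$, together with
$$w_2-\frac{2w_1}{i}+\frac1{i^2}\ \ge\ \frac1{i^2(i+1)^2}$$
for every $i\ge1$ such that program number $i$ halts. This family is enumerable.

At the point $q^l:=(1/l,1/l^2)$, the left side equals $(1/l-1/i)^2$. So the inequality with index $i$ cuts off $q^i$ and no other $q^l$. Hence $q^l\in\mathcal F(A)$ iff program number $l$ does not halt. Applying Theorem 3 to $\mathcal F(A)$ completes the proof. $\square$

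## 5 Epilogue

Zhu's theory allows an extreme ray of $\operatorname{cl}\operatorname{cone}A$ to be a limit of cuts rather than a cut, and a central step in [18] excludes such limits for the aggregation closure of a covering polyhedron. For the halfspace closure, limits cannot be avoided even when the closure is a polytope. In (12), the vector $c'$ has an entry $\lambda$, so $\|c'\|_1/c_e\ge1/|\alpha x_m|$. Each single $(P+V)_I$ therefore contains $\iota(0,h)$ for all small $h>0$. In the case $\nu=\infty$ of Theorem 2, the closure is the integer hull, yet no finite set of relaxations produces it.

The bound $k\ge10$ comes from five subspaces that cost two inequalities each, and we do not claim that it is optimal. We also leave open whether Theorem 2 holds for covering polyhedra, and exactly where polyhedrality lies in the arithmetical hierarchy.

## References

1. G. Averkov. On finitely generated closures in the theory of cutting planes. *Discrete Optimization*, 9(4):209–215, 2012.
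2. A. Basu and H. Jiang. Two-halfspace closure. arXiv:2006.11587, 2021.
3. M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming*, 171:331–359, 2018.
4. S. Brenner. Endomorphism algebras of vector spaces with distinguished sets of subspaces. *Journal of Algebra*, 6:100–114, 1967.
5. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
6. D. Dadush, S. S. Dey, and J. P. Vielma. On the Chvátal-Gomory closure of a compact convex set. *Mathematical Programming*, 145:327–348, 2014.
7. S. Dash, O. Günlük, and D. A. Morán R. Lattice closures of polyhedra. *Mathematical Programming*, 181:119–147, 2020.
8. A. Del Pia, D. Gijswijt, J. Linderoth, and H. Zhu. Integer packing sets form a well-quasi-ordering. arXiv:1911.12841, 2019.
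9. J. Dunkel and A. S. Schulz. The Gomory-Chvátal closure of a nonrational polytope is a rational polytope. *Mathematics of Operations Research*, 38(1):63–91, 2013.
10. F. Eisenbrand. On the membership problem for the elementary closure of a polyhedron. *Combinatorica*, 19:297–300, 1999.
11. R. G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research*, 21:221–224, 1973.
12. Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
13. K. Pashkovich, L. Poirrier, and H. Pulyassary. The aggregation closure is polyhedral for packing and covering integer programs. arXiv:1910.03404, 2019.
14. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
15. H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
16. A. Schrijver. On cutting planes. *Annals of Discrete Mathematics*, 9:291–296, 1980.
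17. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
18. H. Zhu. On the polyhedrality of cutting-plane closure. Preprint; see also arXiv:1911.12943.
19. H. Zhu. On the polyhedrality of the Chvátal-Gomory closure. arXiv:2106.00295, 2021.
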